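# The Factor k Is Asymptotically Optimal for Efficient Sensor Placement against k Sensor Failures, Unless Clique Is Randomized Fixed-Parameter Tractable

Claude

*Autonomous unpublished manuscript*

### Abstract

We study the placement of as few dedicated sensors as possible, at most one per state, so that an $n$-state network stays structurally observable when any $k$ sensors fail. Stacking $k+1$ layers of sensors gives a $(k+2)$-approximation in polynomial time. We prove that this factor is asymptotically optimal when $k$ is part of the input. Unless Clique has a randomized fixed-parameter algorithm, no algorithm with running time $f(k)n^{O(1)}$ attains the ratio $(1-\varepsilon)k$ for all large $k$. Indeed, no such algorithm can tell whether robustness multiplies the nominal number of sensors by at most $1+\varepsilon$ or by at least $(1-\varepsilon)k$. This holds on connected undirected networks that are promised to have a robust placement. Assuming only $\mathrm P\ne\mathrm{NP}$, we exclude the polynomial-time ratios $k^{1-\varepsilon}$ and $n^{1/2-\varepsilon}$ for sensor failures, and $n^{1-\varepsilon}$ for directed link failures. All three exponents are optimal.

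# 1 INTRODUCTION

The state of a large networked system must remain recoverable when part of its instrumentation is lost. Consider the linear model

$$\dot x(t)=Ax(t),\qquad y(t)=\mathbb I_n(\mathcal J)x(t), \tag{1}$$

where only the zero pattern of $A\in\mathbb R^{n\times n}$ is known. The matrix $\mathbb I_n(\mathcal J)$ consists of the rows of the identity indexed by $\mathcal J$, so each sensor is *dedicated* to a different state. A smallest $\mathcal J$ that makes (1) structurally observable can be found in polynomial time [2].

Liu, Pequito, Kar, Sinopoli and Aguiar [1] asked for placements that survive the loss of one sensor or one link. They showed both problems to be NP-hard and approached them through set covering. Their extension to $k$ failures lists every combination of $k$ failed components, and they closed by asking for efficient methods for simultaneous failures. This paper addresses that question in two scenarios:

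**$P_s^k$** loss of up to $k$ arbitrary sensors;

**$P_l^k$** loss of up to $k$ arbitrary directed links.

For sensors there is an obvious efficient method, which is to install $k+1$ disjoint layers. The case $k=1$ is mentioned in [1] and set aside as wasteful. Stacking can indeed use almost $k$ times too many sensors. We show that, under a standard complexity assumption, every efficient method does so on some networks.

*Related Work*

For one failure, Wang and Dong [3] give a $3/2$-approximation for the dual actuator problem. For general $k$ they give an exact algorithm whose running time is exponential in a polynomial of $k$ and the matching deficiency of the network. It builds on algorithms for fault-tolerant matroid bases by Bentert, Fomin, Golovach and Morelle [4] and by Kundu, Nandi and Saurabh [5]. The stacking argument appears in all three papers. Bulk-robust optimization [6] gives a ratio logarithmic in the rank and the number of failure scenarios, provided that the scenarios are listed.

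The lower bounds in this literature concern exact optimization and verification. It is NP-hard to find the fewest sensors [7] or links [8] whose loss destroys structural observability. It is W[1]-hard, with parameter $k$, to decide whether a linear matroid has any $k$-fault-tolerant basis [4]. These results do not exclude good approximation algorithms, since a design procedure need not verify an arbitrary placement, and it may be told that a solution exists. To our knowledge, no lower bound growing with $k$ was known for approximating $P_s^k$.

Hardness of approximation is known for finding small dense subgraphs, for example under Gap-ETH [9]. Our reduction needs a further property: the hidden dense set must meet Hall's inequality with equality, while no set up to a much larger size violates it. Otherwise the network we build may have no robust placement.

Several of our tools are borrowed. We use the clique reduction for short circuits from McCormick's thesis [10], also used in [7], and set systems of the Nisan–Wigderson type [11]. We use compressions [12], Rado's theorem [13], and isolation in the style of [14], [15]. The idea of encoding vertices by random vectors of logarithmic length comes from Lin's work on approximating Clique [16]. ○

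The main contribution is the approximation threshold $(1\pm o(1))k$ for $P_s^k$, among algorithms with running time $f(k)n^{O(1)}$, assuming that Clique has no randomized fixed-parameter algorithm. The proof has two new ingredients. The first is a network in which one small hidden set decides whether each of many agents needs one sensor or almost $k$. The second is an exact isoperimetric inequality that turns a unique clique into such a set. We also determine the optimal polynomial exponents for $P_s^k$ and $P_l^k$ under $\mathrm P\neq\mathrm{NP}$.

Section 2 states the problems and Section 3 collects known facts. Section 4 presents the results, whose proofs are in the Appendix. Section 5 gives examples and Section 6 concludes.

# 2 PROBLEM FORMULATION

Let $\bar A\in\{0,\star\}^{n\times n}$ be the pattern of $A$, with independent free entries, and let $\mathcal X=\{x_1,\dots,x_n\}$. A set $\mathcal F\subseteq\mathcal X$ is a *feasible solution* if measuring its states makes (1) structurally observable. It is *$k$-robust* if it remains feasible after any $k$ or fewer of its states are discarded.

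$\mathcal P_s^k$: Given $\bar A$ and $k$, find a smallest $k$-robust solution. ○

The instance is *admissible* if a $k$-robust solution exists, and then $\mathrm{opt}_k$ denotes the minimum size. Thus $\mathrm{opt}_0$ is the nominal number of sensors. Algorithms are required to work only on admissible instances, which makes our lower bounds stronger.

$\mathcal P_l^k$: Given $\bar A$ and $k$, find a smallest $\mathcal F$ that remains feasible after any $k$ or fewer entries $\star$ of $\bar A$ are set to zero. ○

An algorithm has *ratio* $\alpha$ if it returns a solution at most $\alpha$ times as large as the optimum. We call an algorithm *efficient* if it runs in time $f(k)n^{c}$ for a computable function $f$ and a constant $c$ independent of $k$. An efficient algorithm may be randomized and err with probability $1/3$. This class includes all polynomial-time algorithms.

# 3 PRELIMINARIES AND TERMINOLOGY

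The *state digraph* has vertex set $\mathcal X$ and a link $(x_j,x_i)$ whenever $\bar A_{ij}=\star$. The network is *undirected* if $\bar A$ is symmetric. A *sink-SCC* is a strongly connected component that no link leaves. For $X\subseteq\mathcal X$, let $N(X)$ be the set of out-neighbors of $X$. We call $X$ a *contraction* if $|N(X)|<|X|$.

**Lemma 1** ([17], [18]). *A set is feasible if and only if it meets every sink-SCC and every contraction. Hence it is $k$-robust if and only if it has at least $k+1$ states in each of them.* □

This is the classical criterion of output reachability and full generic rank, with the rank condition expressed through Hall's theorem. The sets containing no contraction are the independent sets of a transversal matroid. Let $\mathcal M$ be its dual and let $\delta$ be the rank of $\mathcal M$. The minimal contractions are the cocircuits of $\mathcal M$, and $\mathrm{opt}_0\ge\delta$.

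We also use Rado's theorem [13]: one can pick linearly independent vectors, one from each member of a finite list of subspaces, if and only if any $j$ members span a space of dimension at least $j$.

**Hypothesis 1.** *No bounded-error randomized algorithm decides whether a graph on $\nu$ vertices has a $t$-clique in time $g(t)\nu^{O(1)}$, with $g$ computable.* □

This is the randomized form of $\mathrm{FPT}\ne\mathrm{W[1]}$. It follows from the randomized Exponential Time Hypothesis [19]. Throughout, $K=\binom t2$ and logarithms are binary.

# 4 MAIN RESULTS

Section 4.1 treats sensor failures, Section 4.2 treats link failures, and Section 4.3 gives consequences for related models.

## 4.1 Robustness with respect to multiple sensor failures

We first record the guarantee of stacking, which follows from the layer argument of [3], [4], [5].

**Theorem 1.** *A polynomial-time algorithm solves $\mathcal P_s^k$ with ratio $\min\{k+2,\sqrt n+1\}$. On admissible instances with a strongly connected state digraph,*

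$$\mathrm{opt}_0\le \mathrm{opt}_k\le (k+1)\,\mathrm{opt}_0. \tag{2}$$

□

Our main result is that the two ends of the interval (2) cannot be told apart efficiently.

**Theorem 2.** *Assume Hypothesis 1, and fix $\varepsilon\in(0,1)$ and $k_0>(1+\varepsilon)/(1-\varepsilon)$. On admissible instances with $k\ge k_0$ whose network is connected, undirected and bipartite, no efficient algorithm distinguishes*

$$\mathrm{opt}_k\le(1+\varepsilon)\,\mathrm{opt}_0\qquad\text{from}\qquad \mathrm{opt}_k\ge(1-\varepsilon)\,k\,\mathrm{opt}_0 .$$

*Consequently, no efficient algorithm solves $\mathcal P_s^k$ with ratio $(1-\varepsilon)k$ for all sufficiently large $k$.* □

The proof passes through an auxiliary bipartite graph.

**Definition 1.** A *ported graph* is a connected bipartite graph $G$ with sides $U$ and $R$ that has a matching covering $R$, together with a vertex $\rho\in R$ called the *port*. It is *$a$-safe* if $|N_G(Y)|\ge|Y|$ for all $Y\subseteq U$ with $|Y|<a$. A set $Y\subseteq U$ is *tight* if $\rho\in N_G(Y)$ and $|N_G(Y)|\le|Y|$. □

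We attach many agents to the ports of a comparatively small core built from copies of $G$. If $G$ has no small tight set, sensors in the core serve as back-ups for all agents at once. A small tight set lets each agent form a contraction that avoids most of the core, so every agent needs back-ups of its own. Safety keeps the instance admissible in both cases.

**Lemma 2.** *Let $G$ be an $a$-safe ported graph, where $a\geq 1$, $\lambda\ge1$ and $C\ge2$ are integers. Put $k=\lambda a$ and $d=\lceil\sqrt k\rceil+1$. In time polynomial in $|U|$, $k$ and $C$, one can construct an integer $m$ and a connected undirected bipartite network with $O(k^2C^2|U|^2)$ states such that:*

*(i) the instance is admissible for $k$ failures, and $(1-1/C)m\le\mathrm{opt}_0\le(1+1/C)m$;*

*(ii) if $G$ has no tight set of size less than $a$, then $\mathrm{opt}_k\le(1+1/C)m$;*

*(iii) if $G$ has a tight set of size at most $b$, then $\mathrm{opt}_k\ge\big(k+1-(\lambda+d)b\big)m$.* □

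For large $\lambda$ and $C$, the gap between (ii) and (iii) is about $(1-b/a)k$. We therefore need hard ported graphs in which $b/a$ is small. They come from the following inequality.

Let $H$ be a graph, and consider the grid $\{0,\dots,p-1\}^{V(H)}$. For an edge $uv$ of $H$, a *$uv$-plane* is a set of $p^2$ points obtained by letting the coordinates $u$ and $v$ vary and fixing the others. Let $\mathrm{pl}(Z)$ be the number of planes contained in a set $Z$, summed over all edges of $H$.

**Lemma 3.** *Let $t\ge3$, let $H$ have at most one $t$-clique, and let $h$ be an integer with $1\le h\le p/(2K)$. Every nonempty subset $Z$ of the grid with $|Z|\le h^{t+1}$ satisfies*

$$p^2\,\mathrm{pl}(Z)\le K|Z|. \tag{3}$$

*The inequality is strict if $H$ has no $t$-clique.* □

A subgrid spanned by a $t$-clique attains equality with $p^t$ points, whereas (3) holds up to a size of order $p^{t+1}$. This is the separation we need. The grid is exponentially large, so we replace it by a small vector space in which all small sets behave as they do in the grid.

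**Lemma 4.** *Let $H$ have $\nu$ vertices and at least $K$ edges, and let $t\ge3$, $C\ge2$ and $\ell\ge1$ be integers. A randomized algorithm computes a bipartite graph $G$, a vertex $\rho$ and an integer $b=b(t,C)$ in time $g(t,C)(2^\ell\nu)^{O(1)}$, with $g$ computable. If $H$ has at most one $t$-clique, then with probability at least $1-2^{-\ell}$:*

*(i) $G$ is a $Cb$-safe ported graph with port $\rho$;*

*(ii) if $H$ has no $t$-clique, $G$ has no tight set of size less than $Cb$;*

*(iii) if $H$ has a $t$-clique, $G$ has a tight set of size at most $b$.* □

Theorem 2 follows from Lemmas 2 and 4 after isolating a clique. Lemma 2 is useful even when $a=b+1$, where it yields a deterministic polynomial-time reduction.

**Theorem 3.** *For every $\varepsilon\in(0,1/2)$, it is NP-hard to approximate $\mathcal P_s^k$ within $k^{1-\varepsilon}$ or within $n^{1/2-\varepsilon}$ when $k$ is part of the input. This holds on admissible instances with connected undirected bipartite networks.* □

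By Theorem 1, neither exponent can be increased unless $\mathrm P=\mathrm{NP}$.

## 4.2 Robustness with respect to multiple link failures

Measuring every state solves $\mathcal P_l^k$ with ratio $n$. The exponent of this trivial bound is optimal.

**Theorem 4.** *For every $\varepsilon\in(0,1)$, it is NP-hard to approximate $\mathcal P_l^k$ on directed networks within $n^{1-\varepsilon}$ when $k$ is part of the input. Under Hypothesis 1, no efficient algorithm attains this ratio.* □

## 4.3 Extension to related models

The bound of Theorem 2 persists if the designer may use several sensors per state. It degrades only proportionally if the designer settles for fewer failures.

**Corollary 1.** *Assume Hypothesis 1, and fix an integer $\mu\ge1$ and numbers $0<\varepsilon<\beta\le1$. Allow an algorithm to put up to $\mu$ sensors on each state, and require it to tolerate only $\lfloor\beta k\rfloor$ sensor failures. No efficient algorithm of this kind uses at most $(\beta-\varepsilon)k\,\mathrm{opt}_k$ sensors on all admissible instances with $k$ sufficiently large.* □

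**Corollary 2.** *Assume Hypothesis 1 and fix $\varepsilon\in(0,1)$. No efficient algorithm attains the ratio $(1-\varepsilon)k$ for all large $k$ in any of the following problems, even when a solution is promised to exist:*

*(i) the dedicated actuator placement problem of [3], with unit costs and $k$ failures;*

*(ii) the minimum $k$-fault-tolerant basis problem of [4], on duals of transversal matroids;*

*(iii) the analogue of $\mathcal P_s^k$ for ordinary observability, where $A$ is a given integer matrix with $O(n)$-bit entries.* □

# 5 ILLUSTRATIVE EXAMPLE

## 5.1 One tight set changes the cost of robustness

Let $G$ be the complete bipartite graph with $100$ vertices on each side, and choose any port $\rho$. It is $100$-safe and has no tight set of size less than $100$. Apply Lemma 2 with $a=C=100$ and $\lambda=400$, so that $k=40000$ and $d=201$. Then $\mathrm{opt}_k\le1.01\,m$.

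Now choose $u\in U$ and delete all its edges except $u\rho$. The graph still has a perfect matching, so it is still safe, but $\{u\}$ is tight. The lemma gives $\mathrm{opt}_k\ge39400\,m$. In both networks $\mathrm{opt}_0$ is within one percent of $m$. Here the tight set is easy to see, and the role of Lemma 4 is to hide it.

## 5.2 Why the clique must be unique

Let $t=3$, and let $H$ consist of two triangles with a common edge. Let $Z$ be the union of the two subgrids through the origin spanned by these triangles. Then $|Z|=2p^3-p^2$ and $\mathrm{pl}(Z)=6p-1$. Hence $p^2\,\mathrm{pl}(Z)-3|Z|=2p^2>0$, and (3) fails for a set of size only about $2p^3$.

# 6 CONCLUSIONS AND FURTHER RESEARCH

Under Hypothesis 1, stacking has the asymptotically best worst-case ratio among efficient algorithms for $k$ sensor failures. Under $\mathrm P\ne\mathrm{NP}$, measuring every state has the best exponent among polynomial-time algorithms for $k$ directed link failures. A substantially better guarantee therefore needs a restricted class of networks, or a running time that is not of the form $f(k)n^{O(1)}$.

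Our results do not determine the best ratio for a fixed $k$, including $k=1$. They also leave open the model with unlimited sensors per state, and whether the ratio $(1-\varepsilon)k$ can be excluded from $\mathrm P\ne\mathrm{NP}$ alone.

# 7 APPENDIX

*Proof of Theorem 1:* For $j=0,\dots,k$, let $B_j$ be a maximal independent set of $\mathcal M$ among the states not in $B_0,\dots,B_{j-1}$. Independence in $\mathcal M$ is tested by bipartite matching. The union $B$ of these layers has at most $(k+1)\delta$ states.

Let $X$ be a minimal contraction. If $X\subseteq B$, then $|X\cap B|\ge k+1$ by admissibility. Otherwise, some $x\in X\setminus B$ is spanned by every $B_j$. The complement of $X$ is a hyperplane of $\mathcal M$ that misses $x$, so every $B_j$ meets $X$. Again $|X\cap B|\ge k+1$.

Add states to $B$ until each of the $\sigma\ge1$ sink-SCCs has at least $k+1$ of them. The result $\mathcal F$ is $k$-robust by Lemma 1. Since $\mathrm{opt}_k\ge\delta$ and $\mathrm{opt}_k\ge(k+1)\sigma$,

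$$|\mathcal F|\le(k+1)(\delta+\sigma)\le(k+2)\,\mathrm{opt}_k .$$

As $k+1\le\mathrm{opt}_k$, the ratio is also at most $\min\{\mathrm{opt}_k+1,\ n/\mathrm{opt}_k\}\le\sqrt n+1$. If the digraph is strongly connected, then $|\mathcal F|=\max\{|B|,k+1\}\le(k+1)\mathrm{opt}_0$. ∎

*Proof of Lemma 2:*

**A set system.** Choose a prime $q$ with $2Cd|U|\le q\le4Cd|U|$, and put $m=q^2$. Let $\Pi=\{1,\dots,d\}\times\mathbb F_q$. For each of the $m$ pairs $i=(i_0,i_1)\in\mathbb F_q^2$, define

$$D_i=\{(j,\ i_0+i_1j):1\le j\le d\}\subseteq\Pi .$$

Two of these sets share at most one element. For a set $J$ of pairs with $1\le|J|\le k$, the Cauchy–Schwarz inequality and $d^2-d\ge k$ give

$$\Big|\bigcup_{i\in J}D_i\Big|\ \ge\ \frac{(|J|d)^2}{|J|d+|J|(|J|-1)}\ \ge\ |J|. \tag{4}$$

**The network.** All links are undirected. Each state called a *stem* below comes with its own *leaf*, a state adjacent to that stem only.

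1. For each $\pi\in\Pi$, take a copy of $G$ with sides $U_\pi,R_\pi$ and port $\rho_\pi$.
2. For each $u\in U$, add $\lambda$ *shared* stems, each adjacent to all $dq$ copies of $u$.
3. For each $i\in\mathbb F_q^2$, add an *agent* $c_i$ adjacent to the ports $\rho_\pi$ with $\pi\in D_i$. Add $k$ *private* stems adjacent to $c_i$.

A leaf is shared or private according to its stem. The network is connected and bipartite. Its left side consists of the sets $U_\pi$, the agents and the leaves, and its right side consists of the sets $R_\pi$ and the stems.

Since $\lambda\le d^2\le dq$, the sets $U_\pi$ and the shared leaves together contain

$$(dq+\lambda)|U|\le2dq|U|\le m/C$$

states. As $|R|\le|U|$, we get $n\le(2k+2)m=O(k^2C^2|U|^2)$.

Let $\mathcal F_0$ be the left side without the private leaves. Then $k<m\le|\mathcal F_0|\le(1+1/C)m$. The whole network is the only sink-SCC, so it remains to examine contractions.

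**Contractions.** The right side can be matched into the left side, by matching stems to their leaves and each $R_\pi$ into $U_\pi$. Hence the left part of any contraction is itself a contraction. We need only consider contractions $X$ within the left side.

Let $J$ index the agents in $X$. Let $Y_\pi\subseteq U$ correspond to $X\cap U_\pi$, and let $Y=\bigcup_\pi Y_\pi$. The set $N(X)$ contains $\lambda|Y|$ shared stems, as well as the stem of every private leaf in $X$. Since $|X|>|N(X)|$,

$$|X\cap\mathcal F_0|>\lambda|Y|. \tag{5}$$

Also, $N(X)$ contains at least as many stems as $X$ contains leaves. Therefore

$$|J|>\sum_{\pi\in\Pi}\big(|N(X)\cap R_\pi|-|Y_\pi|\big). \tag{6}$$

Call $X$ *thin* if $|X\cap\mathcal F_0|\le k$. If $X$ is thin, then $|J|\le k$, and (5) gives $|Y|<a$. By safety, every summand in (6) is then nonnegative, so $J\ne\emptyset$.

**Part (i).** A thin contraction contains an agent, so it has more than $k$ neighbors and hence more than $k$ states. Any other contraction has more than $k$ states by definition. Thus the instance is admissible.

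By (5), $\mathcal F_0$ is feasible, which gives the upper bound on $\mathrm{opt}_0$. The agents and private leaves form a set of $m(k+1)$ states with at most $mk+dq$ neighbors. The unmeasured part of this set cannot be a contraction, so $\mathrm{opt}_0\ge m-dq\ge(1-1/C)m$.

**Part (ii).** Suppose that $X$ is thin, and let $\pi\in\bigcup_{i\in J}D_i$. Then $N(X)\cap R_\pi$ contains the copy of $N_G(Y_\pi)\cup\{\rho\}$. The set $Y_\pi$ is not tight, so either $\rho\notin N_G(Y_\pi)$ or $|N_G(Y_\pi)|>|Y_\pi|$. Together with safety, this shows that the summand of $\pi$ in (6) is at least $1$. Hence $|J|>|\bigcup_{i\in J}D_i|$, contradicting (4). There is no thin contraction, and $\mathcal F_0$ is $k$-robust.

**Part (iii).** Let $Y^*$ be tight with $|Y^*|\le b$. For each $i$, let $X_i$ consist of

- the agent $c_i$ and its $k$ private leaves;
- the copy of $Y^*$ in $U_\pi$, for each $\pi\in D_i$;
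- the $\lambda|Y^*|$ shared leaves that belong to elements of $Y^*$.

Since $\rho\in N_G(Y^*)$, the ports adjacent to $c_i$ are already neighbors of the copies of $Y^*$. Thus

$$|N(X_i)|=k+d|N_G(Y^*)|+\lambda|Y^*|<k+1+(d+\lambda)|Y^*|=|X_i| .$$

A $k$-robust solution has at least $k+1$ states in $X_i$. At least $k+1-(\lambda+d)b$ of them lie among $c_i$ and its private leaves. These $m$ groups are disjoint, and the bound follows. ∎

*Proof of Lemma 3:*

**Compression.** To compress $Z$ in a coordinate $w$, replace its intersection with each line in direction $w$ by the initial segment of that line of the same size. This preserves $|Z|$.

It also does not decrease the number of $uv$-planes in $Z$. If $w\in\{u,v\}$, such a plane is a union of full lines in direction $w$, and it stays in $Z$. If $w\notin\{u,v\}$, fix all coordinates other than $u,v,w$. The resulting box consists of $p$ parallel $uv$-planes. If $j$ of them lie in $Z$, then every line of the box in direction $w$ has at least $j$ points of $Z$. After compression, the lowest $j$ planes lie in $Z$.

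Every compression that changes $Z$ decreases the total sum of coordinates. We may therefore assume that $Z$ is closed under decreasing coordinates.

Call a coordinate of a point *high* if its value is at least $h$. A point of $Z$ with $t+1$ high coordinates would force $|Z|\ge(h+1)^{t+1}$. Hence every point of $Z$ has at most $t$ high coordinates.

**Charging.** If $H$ has a $t$-clique $Q$, call a point *inner* when all its high coordinates belong to $Q$, and *outer* otherwise. If $H$ has no $t$-clique, call every point outer. A plane whose edge lies in $Q$ is entirely inner or entirely outer.

Each plane in $Z$ distributes a charge of $p^2$. An entirely inner plane whose edge lies in $Q$ gives $1$ to each of its points. Any other $uv$-plane divides its charge equally among its $(p-h)^2$ points at which both $u$ and $v$ are high. All recipients under the second rule are outer.

A point lies on at most one plane per edge, so an inner point receives at most $K$. The high coordinates of an outer point form a set of at most $t$ vertices. By uniqueness this set is not a $t$-clique, so it spans at most $K-1$ edges. The point therefore receives at most

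$$\frac{K-1}{(1-h/p)^2}<K,$$

because $(1-h/p)^2\ge(1-\tfrac1{2K})^2>1-\tfrac1K$. Summing over $Z$ gives (3). If there is no $t$-clique, all points are outer and the inequality is strict. ∎

*Proof of Lemma 4:*

**Parameters.** For an integer $r$, put

$$p=2^{r-1},\qquad h=\lfloor p/(2K)\rfloor,\qquad M=C2^{rt},\qquad b=K2^{rt}.$$

Take the least $r\ge2$ for which $M\le h^{t+1}$. It exists because $h^{t+1}$ grows like $2^{r(t+1)}$, and it depends only on $t$ and $C$. Note that $Cb=KM$. Let

$$s=r(M^2+2)+\lceil2\log\nu\rceil+\ell+1 .$$

**Nearly independent subspaces.** For each vertex $v$ of $H$, let $W_v$ be the span of $r$ uniformly random vectors of $\mathbb F_2^s$, all drawn independently. We claim that, with probability at least $1-2^{-\ell}$,

$$\dim\sum_{v\in T}W_v\ \ge\ (r-1)|T|+2\qquad\text{whenever }2\le|T|\le M^2. \tag{7}$$

If (7) fails for a set $T$ of size $j$, then at least $j-1$ of its $rj$ vectors lie in the span of their predecessors. This has probability at most $2^{rj}\big(2^{rM^2-s}\big)^{j-1}$. There are at most $\nu^j$ such sets, and $j\le2(j-1)$. The total failure probability is therefore at most

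$$\sum_{j\ge2}\big(\nu^2\,2^{2r+rM^2-s}\big)^{j-1}\le2^{-\ell}.$$

Assume (7) from now on. Its case $|T|=2$ shows that each $W_v$ has dimension $r$, and that $W_u\cap W_v=\{0\}$ for $u\ne v$.

**The ported graph.** Let $\Gamma$ be the sum of the spaces $W_u+W_v$ over all edges $uv$ of $H$. A *block* is an edge $uv$ together with a coset of $W_u+W_v$ in $\Gamma$, so it has $4^r$ points. Let $R$ contain $K$ copies of each point of $\Gamma$, and let $U$ contain $4^r$ copies of each block. Join each copy of a block to all copies of its points. Let $\rho$ be a copy of $0$. Since $|\Gamma|\le2^s$, the construction takes the stated time.

The graph is connected by the definition of $\Gamma$. To match $R$, fix distinct edges $e_1,\dots,e_K$ of $H$. The blocks of $e_j$ partition $\Gamma$. Match the $j$-th copies of the points of each such block to the $4^r$ copies of that block. Thus $G$ is a ported graph.

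**Parts (i) and (ii).** Let $Y\subseteq U$ be nonempty with $|N_G(Y)|\le|Y|<Cb$. It suffices to show that $|N_G(Y)|=|Y|$ and that $H$ has a $t$-clique.

Let $\mathcal B$ be the set of blocks that have a copy in $Y$, and let $Z$ be the union of their cosets. Then $|N_G(Y)|=K|Z|$, so $|Z|<M$. Let $T$ be the set of endpoints of the edges occurring in $\mathcal B$. For $v\in T$ we have $W_v\subseteq Z+Z$. These subspaces are nonzero and meet pairwise only in $0$, so $|T|\le M^2$.

Apply Rado's theorem to the list in which each $W_v$, $v\in T$, appears $r-1$ times. Its condition holds by (7). We obtain subspaces $W'_v\subseteq W_v$ of dimension $r-1$ whose sum $W'$ is direct. Numbering the $p$ elements of each $W'_v$ identifies every coset of $W'$ with the grid $\{0,\dots,p-1\}^T$. The cosets of $W'_u+W'_v$ become the $uv$-planes of these grids.

Each block in $\mathcal B$ splits into four planes, and distinct blocks give distinct planes. Apply Lemma 3, with the induced graph $H[T]$, to each nonempty intersection of $Z$ with a coset of $W'$. Summing the results gives

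$$|Y|\le4^r|\mathcal B|=p^2\cdot4|\mathcal B|\le K|Z|=|N_G(Y)| .$$

Thus $|N_G(Y)|=|Y|$. If $H$ had no $t$-clique, the last inequality would be strict, which is a contradiction.

**Part (iii).** Let $Q$ be a $t$-clique and let $W=\sum_{v\in Q}W_v$. Let $Y$ contain all copies of the blocks whose edge lies in $Q$ and whose coset lies in $W$. For each of the $K$ edges of $Q$, these blocks partition $W$. Hence $|Y|=K|W|=|N_G(Y)|$. Moreover, $|Y|\le b$ and $\rho\in N_G(Y)$. ∎

*Proof of Theorem 2:* Put $C=\lceil3/\varepsilon\rceil\ge4$.

**The gap.** Let $H$ have at most one $t$-clique and at least $K$ edges. Suppose that Lemma 4 succeeds and returns $G$ and $b$. Apply Lemma 2 with $a=Cb$ and $\lambda=\max\{4a,\lceil k_0\rceil\}$. Then $k=\lambda a\ge k_0$ is a computable function of $t$. Also $d\le\lambda/2+2\le\lambda$, so

$$(\lambda+d)b\le2k/C. \tag{8}$$

The instance is admissible. If $H$ has no $t$-clique, then

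$$\mathrm{opt}_k\le\frac{1+1/C}{1-1/C}\,\mathrm{opt}_0\le(1+\varepsilon)\,\mathrm{opt}_0 .$$

If $H$ has a $t$-clique, then

$$\mathrm{opt}_k\ge\frac{1-2/C}{1+1/C}\,k\,\mathrm{opt}_0\ge(1-\varepsilon)k\,\mathrm{opt}_0 .$$

**Isolation.** Let $H_0$ be any graph on $\nu$ vertices, let $t\ge3$, and put $L=\lceil\log\nu\rceil+1$. Partition the vertices uniformly at random into $V_1,\dots,V_t$, and delete the edges inside the parts. If $H_0$ has a $t$-clique, one survives with probability at least $t^{-t}$.

For $i=1,\dots,t$ in turn, draw $j$ uniformly from $\{1,\dots,L\}$ and keep each vertex of $V_i$ independently with probability $2^{-j}$. Suppose that $z\ge1$ vertices of $V_i$ lie in $t$-cliques just before this step. For the value of $j$ with $2^{j-2}<z\le2^{j-1}$, exactly one of them is kept with probability

$$z2^{-j}(1-2^{-j})^{z-1}\ge1/8 .$$

If exactly one is kept at every step, the final graph $H$ has exactly one $t$-clique. So if $H_0$ has a $t$-clique, then $H$ has exactly one with probability at least $(8tL)^{-t}$. If $H_0$ has none, neither does $H$.

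**The reduction.** Suppose that an efficient distinguisher exists. Perform $\tau=3(8tL)^t$ independent trials, and note that $\tau\le g_1(t)\nu$ for a computable $g_1$. In each trial, generate $H$ and discard it if it has fewer than $K$ edges. Otherwise build the network, using $\ell=\lceil\log(20\tau)\rceil$ in Lemma 4. Run the distinguisher, with its error reduced to $1/(20\tau)$ by repetition, and abandon the trial if the time bound is exceeded. Accept if some trial reports the large case.

If $H_0$ has no $t$-clique, we accept with probability at most $1/10$. If it has one, we accept with probability at least $1-e^{-3}-1/10>2/3$. The total time is $g_2(t)\nu^{O(1)}$ with $g_2$ computable, contrary to Hypothesis 1.

Finally, $(1-\varepsilon)(1+\varepsilon/2)<1-\varepsilon/2$. An algorithm with ratio $(1-\varepsilon)k$ would therefore solve the distinguishing problem for $\varepsilon/2$. One compares the size of its output with $(1-\varepsilon/2)k\,\mathrm{opt}_0$, where $\mathrm{opt}_0$ is computed as in [2]. ∎

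*Proof of Theorem 3:* Let $(H,t)$ be an instance of Clique with $t\ge4$. Repeatedly delete vertices of degree less than $t-1$. We may assume that $\nu\ge t$ vertices remain, since otherwise there is no $t$-clique.

Following [10], let $U$ be the edge set of $H$. Let $R$ consist of the vertices of $H$ and $K-t$ extra elements, one of which is the port. Join each edge to its endpoints and to all extra elements. The resulting graph $G$ is connected.

Hall's condition holds for subsets of $R$. For a set of vertices of $H$, it holds because all degrees are at least $2$. A set containing an extra element has $|U|\ge\nu(t-1)/2\ge\nu+K-t=|R|$ neighbors. Thus $G$ is a ported graph.

A nonempty set $Y\subseteq U$ with $v$ endpoints has $|N_G(Y)|=v+K-t$. The function $\binom v2-v$ is strictly increasing for $v\ge2$, so $|N_G(Y)|>|Y|$ when $v<t$. It follows that, for $1\le|Y|\le K$,

$$|N_G(Y)|\ge|Y|,\quad\text{with equality exactly when }Y\text{ is the edge set of a }t\text{-clique}. \tag{9}$$

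Apply Lemma 2 with $b=K$, $a=K+1$, $C=2$ and $\lambda=|U|^c$, for a constant integer $c\ge6$. Since $|U|\ge K\ge6$, we have $\lambda\ge16a^3$, and hence $d\le\lambda/(4a)+2\le\lambda/(2a)$. Without a $t$-clique, $\mathrm{opt}_k\le3m/2$. With one,

$$\mathrm{opt}_k\ge(\lambda-db)m\ge\lambda m/2 .$$

The gap is $|U|^c/3$, while $k\le2|U|^{c+1}$ and $n=O(|U|^{2c+4})$. For $c$ large enough in terms of $\varepsilon$, the gap exceeds both $k^{1-\varepsilon}$ and $n^{1/2-\varepsilon}$. ∎

*Proof of Theorem 4:* Let $G'$ be the graph $G$ of the preceding proof with its port deleted, and put $k=K$. By (9), some $Y\subseteq U$ with $|Y|\le k$ has $|N_{G'}(Y)|<|Y|$ if and only if $H$ has a $t$-clique.

**The network.** A *module* contains the states $u$ and $u'$ and the link $(u,u')$ for each $u\in U$. For each $w\in R\setminus\{\rho\}$, it also contains a set $I_w$ of $k+1$ states and a set $O_w$ of $k+2$ states. Every state of $I_w$, and every $u$ adjacent to $w$ in $G'$, has links to all of $O_w$. Call the states $u'$ and the states of the sets $O_w$ *relays*.

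The network consists of $m$ modules and $k+1$ additional states called *hubs*. Each relay has links to all states of its module, itself included, and to all hubs.

**If $H$ has a $t$-clique.** Let $Y$ be its edge set. In any one module, delete the $k$ links $(u,u')$ with $u\in Y$. Then $Y$, together with the sets $I_w$ for $w\in N_{G'}(Y)$, is a contraction. Every module therefore needs a sensor, and the optimum is at least $m$.

**If $H$ has no $t$-clique.** We show that the hubs form a solution. Delete any $k$ or fewer links. Every relay keeps a link to a hub, and every other state of a module keeps a link to a relay. So the only sink-SCCs are the hubs.

Let $X$ be a set containing no hub. First consider the modules in which $X$ contains a relay, if there are any. Before the deletions, $N(X)$ contained all states of these modules and all $k+1$ hubs. At most $k$ of these neighbors are lost, so they still outnumber the states of $X$ in these modules.

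Now consider any other module. Let $Y$ consist of the states $u\in X\cap U$ of this module whose link $(u,u')$ was deleted, so $|Y|\le k$. Every other state $u\in X\cap U$ contributes its own neighbor $u'$. Fix $w$ and put $j=|X\cap I_w|\le k+1$.

- If $w\in N_{G'}(Y)$, each state of $O_w$ had at least $j+1$ links from $X$. At least $k+2-\lfloor k/(j+1)\rfloor\ge j+1$ of these states remain in $N(X)$.
- Otherwise, if $j\ge1$, at least $k+2-\lfloor k/j\rfloor\ge j$ of them remain in $N(X)$.

Within this module, the number of states in $N(X)$ minus the number in $X$ is thus at least $|N_{G'}(Y)|-|Y|\ge0$. Hence $X$ is not a contraction, and the optimum is at most $k+1$.

Let $S\ge k+1$ be the size of a module, and take $m=S^c$. Then $n\le2S^{c+1}$, and the gap is at least $S^{c-1}$, which exceeds $n^{1-\varepsilon}$ for a large constant $c$. The reduction takes polynomial time and $k$ depends only on $t$, so both claims follow. ∎

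*Proof of Corollary 1:* Use the reduction of Theorem 2 with an integer $C>(2\mu+1)/\varepsilon$. If $H$ has no $t$-clique, the assumed algorithm uses at most $(\beta-\varepsilon)(1+1/C)km$ sensors.

If $H$ has exactly one $t$-clique, the algorithm must put more than $\beta k$ sensors in each contraction $X_i$ from the proof of Lemma 2(iii). By (8), at most $2\mu k/C$ of them lie outside $c_i$ and its private leaves. It therefore uses at least $(\beta-2\mu/C)km$ sensors. This exceeds the first bound, so the algorithm distinguishes the two cases. ∎

*Proof of Corollary 2:* Part (i) follows from Theorem 2 by transposing $\bar A$.

For (ii), the networks of Lemma 2 are strongly connected and have $\delta\ge m-dq\ge1$. By Lemma 1, their $k$-robust solutions are exactly the sets with at least $k+1$ elements in every cocircuit of $\mathcal M$. These are the sets that span $\mathcal M$ after any $k$ deletions.

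For (iii), draw the free entries of $A$ independently and uniformly from $\{1,\dots,n^24^n\}$. For each of the at most $2^n$ feasible solutions, some $n\times n$ minor of the observability matrix is a nonzero polynomial of degree at most $n^2$ in these entries. By the Schwartz–Zippel lemma, all these minors are nonzero with probability at least $1-2^{-n}$. The placements that make $A$ observable are then exactly the feasible solutions, and Theorem 2 applies. ∎
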